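\documentclass{svproc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}
\mainmatter
\title{A sharp condition for persistent accumulation of zeros in a perturbed relay model of a single neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Accumulation of zeros in a perturbed relay model}
\institute{}
\maketitle

\begin{abstract}
We study the generalized Hutchinson equation with a negative feedback that is bounded, separated from zero, and has a jump at the threshold. For the pure relay, every solution is known to have eventually finitely many threshold crossings per delay interval. We determine how far this property extends. Let the nonlinearity differ from the relay by $O(\omega(s))$ at distance $s$ from the threshold, where $\omega$ is a modulus of continuity. The property holds for all such nonlinearities if and only if $\int_0\omega(s)^{-2}ds=\infty$; thus the critical exponent is $1/2$. When the integral converges, we give an explicit nonlinearity, smooth away from the threshold, with a solution whose crossings accumulate on every delay interval. If the period of the stable relay cycle is rational, this solution can be chosen periodic, with an arbitrarily short period.
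\end{abstract}

\section{Introduction}

The generalized Hutchinson equation
\begin{equation}\label{hutch}
\dot u=\lambda f(u(t-1))u,\qquad \lambda>0,
\end{equation}
with $f(0)=1$ and $f(+\infty)=-a<0$ was introduced in \cite{KMR}. It serves as a model of one neuron with membrane potential $u>0$. Its relay version corresponds to $f=F$, where $F(u)=1$ for $u\le1$ and $F(u)=-a$ for $u>1$. The substitution $u={\rm e}^{\lambda x}$ turns (\ref{hutch}) into
\begin{equation}\label{eq}
\dot x=g(x(t-1)),\qquad g(x)=f({\rm e}^{\lambda x}).
\end{equation}
In the relay case $g=R$, where $R(x)=1$ for $x\le0$ and $R(x)=-a$ for $x>0$. The equation then has the stable cycle
\begin{equation}\label{x0}
x_0(t)=\begin{cases}t,&t\in[0,1],\\ -a(t-t_0),&t\in[1,t_0+1],\\ t-T_0,&t\in[t_0+1,T_0],\end{cases}
\qquad t_0=\frac{a+1}{a},\quad T_0=\frac{(a+1)^2}{a},
\end{equation}
of period $T_0$. In \cite{PP}, Preobrazhenskaia and Preobrazhenskii treated initial functions with at most two zeros and found an unstable cycle with the ``short'' period $T_0/(T_0+1)$. They proposed to continue this classification by the number of zeros.

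Such a classification can describe all long-term behavior only if the number of zeros per delay interval always becomes finite. This question has been studied for
\begin{equation}\label{ffs}
\dot x=-\operatorname{sign}x(t-1)+\psi(x(t)),\qquad |\psi|<1.
\end{equation}
Up to scaling and the value of the relay at zero, equation (\ref{eq}) with $g=R$ is the case of constant $\psi$. Solutions of (\ref{ffs}) with finitely many zeros were described by Fridman, Fridman and Shustin \cite{FFS}. Shustin \cite{Sh} proved, under additional restrictions, that the zeros of a nontrivial solution cease to accumulate after a finite time. Nussbaum and Shustin \cite{NS} proved this for every locally Lipschitz $\psi$. Akian and Bliman \cite{AB} needed only a bound on the size of $\psi$.

These results concern perturbations that depend on the present state. In (\ref{hutch}), a deviation of $f$ from the relay acts with the delay. We are not aware of earlier results on accumulation of zeros in this case, and the answer turns out to be different.

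By a \emph{modulus} we mean a continuous nondecreasing function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(s)/s$ is positive and nonincreasing for $s>0$. Let $\mathcal F(a,\omega)$ be the set of Borel functions $f$ such that
\begin{equation}\label{class}
c\le f(u)/F(u)\le C,\qquad |f(u)-F(u)|\le C\omega(|u-1|),\qquad u>0,
\end{equation}
for some constants $c,C>0$. Solutions of (\ref{eq}) are understood in the integral sense. Each continuous initial function on $[-1,0]$ determines a unique solution by the method of steps. The decisive condition is
\begin{equation}\label{osg}
\int_0^1\frac{ds}{\omega(s)^2}=\infty .
\end{equation}

The article is organized as follows. In Section \ref{sec:fin} we prove that under (\ref{osg}) accumulation of zeros disappears in finite time, for all $f\in\mathcal F(a,\omega)$ and all continuous initial functions (Theorem \ref{th1}). No monotonicity is assumed, and the constant $C$ in (\ref{class}) is arbitrary. In Section \ref{sec:nonl} we construct a nonlinearity for each modulus that violates (\ref{osg}). In Section \ref{sec:cycle} we show that for this nonlinearity and every $\lambda>0$ some solution has zeros accumulating at all integers (Theorem \ref{th2}). For rational $T_0$ there are cycles of this kind with arbitrarily short periods.

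The idea of following the lengths of the intervals between zeros backward in time comes from \cite{Sh,AB,NS}. In Section \ref{sec:cycle} we solve a recurrence by choosing steep branches and applying a contraction; this is the anti-integrability method of \cite{AA}.

Below, $c$ and $C$ denote positive constants that may change from line to line, and $U\asymp V$ means $cV\le U\le CV$.

\section{Solutions of equation (\ref{eq}) under condition (\ref{osg})}\label{sec:fin}

\begin{theorem}\label{th1}
Let $a,\lambda>0$, let the modulus $\omega$ satisfy (\ref{osg}), and let $f\in\mathcal F(a,\omega)$. For every continuous initial function there is $\tilde t$ such that the solution of (\ref{eq}) has finitely many zeros on each bounded subinterval of $[\tilde t,\infty)$.
\end{theorem}

The proof occupies the rest of this section. Write $g=R+r$, so that $|r(x)|\le C\omega(|x|)$. For $t\ge0$ the solution is Lipschitz and $|\dot x|\ge c$ almost everywhere. Hence its zeros there form a null set.

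If $0\le t'<t''$ are zeros, then $\dot x$ takes both signs on $(t',t'')$, so there is a zero in $(t'-1,t''-1)$. Therefore the compact sets
$$\{t\in[0,1]:\ j+t\text{ is an accumulation point of zeros}\},\qquad j=1,2,\dots,$$
decrease. Suppose that the theorem fails. Then these sets are nonempty and have a common point $t_*$. The functions $X_j(t)=x(t_*+1+j+t)$, $t\in[0,1]$, satisfy
$$X_j(0)=X_j(1)=0\quad(j\ge0),\qquad \dot X_j=g(X_{j-1})\quad(j\ge1).$$
We show that no such sequence exists.

\paragraph{Gaps.}
A \emph{gap of level $j$} is a component $I$ of $\{X_j\ne0\}$. Its sign $\sigma=\pm1$ is that of $X_j$, and its length is $L$. The lengths of the gaps of one level sum to $1$. For $j\ge1$, let $m$ be the measure of the part of $I$ where $X_{j-1}$ has sign $-\sigma$, that is, where $|X_j|$ increases. Since $\int_Ig(X_{j-1})dt=0$,
\begin{equation}\label{m}
m\asymp L\asymp L-m,\qquad m=q_\sigma L-\frac{\sigma}{a+1}\int_Ir(X_{j-1})\,dt,
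\end{equation}
where $q_{1}=a/(a+1)$ and $q_{-1}=1/(a+1)$. The function $X_{j-1}$ has a zero in $I$, so $|X_{j-1}|\le CL$ on $I$ and
\begin{equation}\label{mrough}
m=q_\sigma L+O(L\omega(L)).
\end{equation}

Arrange the gaps of each level into maximal chains of abutting gaps with alternating signs. Make each chain infinite in both directions by adding empty gaps with $L=m=0$ and alternating signs. Let $I^-$ and $I^+$ be the predecessor and the successor of $I$, and let $L^\pm,m^\pm$ be their parameters. For $j\ge1$ put
$$E(I)=\{t\in I\cup I^+:\ \sigma X_{j-1}(t)>0\}.$$
These sets are disjoint, and $E(I)$ has measure $L'=L-m+m^+$. The function $X_j$ is strictly monotone on each gap of level $j-1$. Hence each such gap lies, except for at most one point, in exactly one $E(I)$, and has the sign of $I$. Let $J(I)$ be a longest gap in $E(I)$, and put
$$\beta(I)=L'-|J(I)|,\qquad \hat\beta(I)=\beta(I^-)+\beta(I).$$
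If $E(I)$ is empty, then $\beta(I)=0$.

\paragraph{Comparison with the relay cycle.}
For a nonempty gap $I=(t_1,t_1+L)$ put $d=q_\sigma L$. Let $\xi_I$ be the translate of $d\,x_0(t/d)$ that has $I$ as a gap of sign $\sigma$. Put $Y_I(t)=\xi_I(t-d)$, so that $\dot\xi_I=R(Y_I)$. Define
\begin{equation}\label{theta}
\theta_\sigma(L)=q_\sigma L-\frac{\sigma}{a+1}\int_Ir_0(Y_I)\,dt,\qquad\theta_\sigma(0)=0,\qquad b=m-\theta_\sigma(L),
\end{equation}
where $r_0=r$ on $[-\delta_0,\delta_0]$ and $r_0=0$ elsewhere. The integral in (\ref{theta}) is a fixed linear combination of finitely many integrals $\int_0^{c_iL}r_0$ with real constants $c_i$. So we can fix $\delta_0,\kappa>0$ such that both functions $\theta_\sigma$ are Lipschitz and
\begin{equation}\label{slope}
\kappa\le\theta_\sigma'\le1-\kappa\quad\text{almost everywhere on }(0,\infty).
\end{equation}
Clearly $b=O(L\omega(L))$. The next lemma gains a second factor $\omega$, up to terms that measure the irregularity of the neighboring gaps.

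\begin{lemma}\label{lem1}
There is $\delta_1>0$ such that every gap of level $j\ge2$ with $0<L\le\delta_1$ satisfies
$$|b|\le C\omega(L)\big(\min\{\Delta,L\}+L\omega(L)\big),$$
where $\Delta=|m^--m|+|m^+-m|+\hat\beta(I)+\hat\beta(J(I^-))+\hat\beta(J(I))$.
\end{lemma}

\begin{proof}
First let $I$ be any nonempty gap of level $j\ge1$. The intervals $I_1=I\cap J(I^-)$ and $I_2=I\cap J(I)$ are disjoint, and their lengths differ from $m$ and $L-m$ by at most $\hat\beta(I)$. Suppose that $\hat\beta(I)/L$ is less than a small constant. Then $I_1$ precedes $I_2$: otherwise $|X_j|$ would gain at most $C\hat\beta(I)$ before $I_2$ and lose at least $cL$ on $I_2$. By (\ref{mrough}), the right end of $J(I^-)$ and the left end of $J(I)$ both equal
\begin{equation}\label{turn}
t_1+q_\sigma L+O\big(\hat\beta(I)+L\omega(L)\big).
\end{equation}
So $X_{j-1}$ and $Y_I$ have the same sign on $I$ outside a set of measure $O(\hat\beta(I)+L\omega(L))$, and
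\begin{equation}\label{shape}
\int_I|\dot X_j-\dot\xi_I|\,dt\le C\big(\hat\beta(I)+L\omega(L)\big).
\end{equation}
If $\hat\beta(I)/L$ is not small, (\ref{shape}) is trivial.

Now let $I$ be as in the lemma. We may assume that $\Delta/L$ is less than a small constant, since otherwise the bound $b=O(L\omega(L))$ suffices. Put $\Delta'=\Delta+L\omega(L)$. We have $L^-\asymp L$, and (\ref{mrough}) for $I$ and $I^-$ gives
$$|J(I)|=L+O(\Delta'),\qquad |J(I^-)|=L^-+O(\Delta')=q_\sigma L/q_{-\sigma}+O(\Delta').$$
Together with (\ref{turn}), this shows that the ends of $J(I^-)$ and $J(I)$ lie within $O(\Delta')$ of the ends of the two gaps of $Y_I$ that meet $I$. The signs also agree. Applying (\ref{shape}) to $J(I^-)$ and $J(I)$, we get
$$\int_I|\dot X_{j-1}-\dot Y_I|\,dt\le C\Delta'.$$
By (\ref{turn}), $X_{j-1}$ and $Y_I$ have zeros in $I$ at distance $O(\Delta')$. Hence $|X_{j-1}-Y_I|\le C\Delta'$ on $I$.

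Split $I$ into at most three segments on which $\dot Y_I$ equals a constant $v\in\{1,-a\}$. Let $\mathcal R$ be a primitive of $r$; on $[-CL,CL]$ its Lipschitz constant is $O(\omega(L))$. On each segment, with errors $O(\omega(L)\Delta')$,
$$v\int r(X_{j-1})dt\approx\int r(X_{j-1})\dot X_{j-1}dt=\big[\mathcal R(X_{j-1})\big]\approx\big[\mathcal R(Y_I)\big]=v\int r(Y_I)dt,$$
where brackets denote increments. For small $\delta_1$ we have $r(Y_I)=r_0(Y_I)$. It remains to compare (\ref{m}) with (\ref{theta}).\qed
\end{proof}

\paragraph{A family of convex functionals.}
For $0<k<1$ and $v\ge0$ put
$$\eta(v)=1-(1+v/k)^{-5},\qquad w=\eta',\qquad Z(v)=\sqrt k\,(1+v/k)^{-2}.$$
The function $w$ decreases, $w(2v)\asymp w(v)$, and $(Z')^2=\frac45w$. Put $\Phi_\sigma(L)=\int_0^L\eta(\theta_\sigma(s))ds$. Summing over the gaps of level $j$, including the empty ones, define
$$S_j=\sum\Phi_\sigma(L),\qquad n_j=\sum\min\{1,L/k\}^2,$$
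$$D_j=\sum\Big[\big(Z(m^+)-Z(m)\big)^2+\frac{\min\{\beta(I),k\}^2}{k}\Big].$$
All constants below are independent of $j$ and $k$. Since $\sum L=\sum L'=1$ and $(Z(0)-Z(v))^2\le Cv$, we have
\begin{equation}\label{triv}
S_j\le\eta(\max L)\le1,\qquad n_j\le1/k,\qquad D_j\le C.
\end{equation}

\begin{lemma}\label{lem2}
There is $c_0>0$ such that for every $\epsilon>0$ and all $j\ge2$,
$$S_{j-1}-S_j\le-c_0D_j+\epsilon(D_j+D_{j-1})+C_\epsilon\,k\,\omega(k)^4n_j.$$
\end{lemma}

\begin{proof}
Fix a gap $I$ of level $j$ and omit the index $\sigma$. The gaps $J$ in $E(I)$ can be divided into two groups, each of total length at least $\beta(I)/3$. Indeed, if $|J(I)|\ge L'/3$, take $J(I)$ as one group; otherwise collect gaps until their total length reaches $L'/3$. The function $\Phi$ is convex, $\Phi(0)=0$, and $\Phi''\ge c/k$ on $[0,k]$. Hence
\begin{equation}\label{split}
\sum_J\Phi(|J|)\le\Phi(L')-c\min\{\beta(I),k\}^2/k.
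\end{equation}

With $H(v)=\int_0^v\eta$ we have
\begin{equation}\label{link}
\Phi(L')-\Phi(L)-H(m^+)+H(m)=\int_m^{m^+}\big[\eta(\theta(L-m+v))-\eta(v)\big]dv.
\end{equation}
By (\ref{slope}), the function $\theta(L-m+v)-v$ decreases with slope at most $-\kappa$ and has a unique zero $m_*\ge0$. It equals $-b$ at $v=m$. Thus $|m_*-m|\le|b|/\kappa$, and (\ref{m}), (\ref{slope}) give $m_*\asymp L$. Consequently both the integral from $m$ to $m_*$ and $(Z(m)-Z(m_*))^2$ are $O(w(L)b^2)$.

Let $v_1\le v_2$ be the numbers $m_*,m^+$ in increasing order. The value $\theta(L-m+v)$ lies between $m_*$ and $v-\kappa(v-m_*)$. By Fubini's theorem, the integral from $m_*$ to $m^+$ is at most
\begin{align*}
-\kappa\int_{v_1}^{v_2}w(v)\min\{v-v_1,v_2-v\}\,dv&\le-c\,w(v_1)\min\{v_2-v_1,\,k+v_1\}^2\\
&\le-c\,(Z(v_1)-Z(v_2))^2.
\end{align*}
The last step uses $(Z')^2\le w(v_1)$ on $[v_1,v_2]$ and $Z(v_1)^2=w(v_1)(k+v_1)^2/5$. So (\ref{link}) is at most $-c(Z(m^+)-Z(m))^2+Cw(L)b^2$. The terms with $H$ telescope along each chain. Summing and using (\ref{split}), we obtain
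\begin{equation}\label{diss}
S_{j-1}-S_j\le-c_0D_j+C\sum w(L)b^2.
\end{equation}

To estimate the last sum, note that for every $\beta\ge0$
$$w(L)\min\{\beta,L\}^2\le C\min\{\beta,k\}^2/k,$$
and that
$$w(L)\min\{|m^\pm-m|,L\}^2\le C\big(Z(m^\pm)-Z(m)\big)^2.$$
Each term of $D_j$ or $D_{j-1}$ is needed for at most four of the quantities $\Delta$. Fix $\delta\le\delta_1$. Use Lemma \ref{lem1} for $L\le\delta$, and the bound $|b|\le L\le L\omega(L)^2/\omega(\delta)^2$ for $L>\delta$. This gives
$$\sum w(L)b^2\le C\omega(\delta)^2(D_j+D_{j-1})+C_\delta\sum w(L)L^2\omega(L)^4.$$
Since $\omega(L)\le\omega(k)\max\{1,L/k\}$, the last sum is at most $5k\omega(k)^4n_j$. Taking $\delta$ small in (\ref{diss}) proves the lemma.\qed
\end{proof}

\paragraph{End of the proof of Theorem \ref{th1}.}
Fix $\epsilon\le c_0/4$ so small that $2\epsilon D_j\le1/8$ for all $j$ and $k$. Put
$$V_j(k)=S_j-2\epsilon D_j,\qquad \Psi(k)=\sup_{j\ge1}V_j(k)\le1,\qquad \zeta=k\omega(k)^4.$$
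As $k\to0$ we have $S_1\to\sum L=1$, so $\Psi(k)\ge3/4$ for small $k$. Choose $j\ge2$ with $V_{j-1}(k)\ge\Psi(k)-\zeta$. Lemma \ref{lem2} gives
\begin{equation}\label{near}
\Psi(k)\ge V_j(k)\ge\Psi(k)+\epsilon D_j-\zeta-C\zeta n_j.
\end{equation}

By (\ref{triv}), $\zeta n_j\le\omega(k)^4$, so $S_j\ge1/2$ for small $k$. Again by (\ref{triv}), some gap of level $j$ has $m\ge c_1k$ with a constant $c_1>0$. In particular $n_j\ge c$. Follow the chain from this gap until $m<c_1k/2$. This takes at most $Cn_j$ steps and changes $Z(m)$ by at least $c\sqrt k$. The Cauchy--Schwarz inequality and (\ref{near}) now yield
$$ck/n_j\le D_j\le C\zeta n_j,\qquad\text{whence}\qquad n_j\ge c/\omega(k)^2.$$

Keep $j$ and replace $k$ by $k/2$. The function $\eta$ increases everywhere, and by at least $cv/k$ for $v\le k$. So $S_j$ increases by at least $ckn_j$, while $D_j$ at most doubles. Using (\ref{near}) once more, we find for all small $k$ that
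$$\Psi(k/2)\ge V_j(k/2)\ge\Psi(k)+\big(c-C\omega(k)^4\big)kn_j\ge\Psi(k)+\frac{ck}{\omega(k)^2}.$$
By (\ref{osg}), the sum of $k/\omega(k)^2$ over $k=2^{-i}$ diverges. This contradicts $\Psi\le1$ and proves the theorem.\qed

\section{A nonlinearity for the case where condition (\ref{osg}) fails}\label{sec:nonl}

From now on $\int_0^1\omega^{-2}ds<\infty$. Since $s/\omega(s)^2\le\int_0^s\omega^{-2}$,
\begin{equation}\label{small}
s=o(\omega(s)^2)\quad\text{as }s\to0.
\end{equation}
We assume $a\ge1$; the case $a<1$ will follow by symmetry.

Fix an integer $Q>2^8a^2$ with $Q\equiv1\pmod 4$. Fix $\chi\in C^\infty(\mathbb R)$ that is positive on $(1/2,2)$ and zero elsewhere. For $n\ge1$ and $0<\varepsilon<1$ put $\chi_n(s)=\chi(2^ns)$, $\omega_n=\varepsilon\omega(2^{-n})$, $K_n=Q^n$. For $s\ge0$ define
$$G_0(s)=as\quad\text{if }a>1,\qquad G_0(s)=s+\int_0^s\sum_n\omega_n^2\chi_n(v)\,dv\quad\text{if }a=1,$$
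\begin{equation}\label{G}
G=G_0+\rho,\qquad\rho(s)=\sum_n\frac{\omega_n}{K_n}\chi_n(s)\big(\sin(K_ns)+\sin(K_nG_0(s))\big).
\end{equation}
Our nonlinearity is
\begin{equation}\label{gstar}
g_*(y)=1\quad\text{for }y\le0,\qquad g_*(y)=-G'(y)\quad\text{for }y>0.
\end{equation}
The function $\alpha=G'-a$ is smooth on $(0,\infty)$ and vanishes on $[1,\infty)$. It satisfies $|\alpha(s)|\le C\varepsilon\omega(s)$ with $C$ independent of $\varepsilon$. Fix any $\varepsilon$ so small that $|\alpha|\le1/2$; the constants below may depend on it.

Put $\nu=(G^{-1})'-1/a$ and $K(s)=s^{-\log_2Q}$. For small $s$ we have $K(s)\ge s^{-8}$ and
\begin{equation}\label{der}
|\rho|\le C\omega/K,\qquad |G_0''|\le C\omega^2/s,\qquad|\alpha^{(i)}|+|\nu^{(i)}|\le C\omega K^i\quad(i=0,1,2),
\end{equation}
\begin{equation}\label{bias}
G_0'(s)\ge1+c\omega(s)^2,\qquad G(s)\ge s\big(1+c\omega(s)^2\big).
\end{equation}

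An \emph{arch of height $h$} is a function $W$ that rises from $0$ to $h$ with slope $1$ and then falls according to the law $h-G(s)$, $0\le s\le G^{-1}(h)$. The integral of $1-g_*(W)$ over such an arch equals
\begin{equation}\label{P}
P(h)=\int_0^h\big(1+G'(h-v)\big)\big(1+(G^{-1})'(v)\big)dv.
\end{equation}
For the relay $P(h)=T_0h$. The two sines in (\ref{G}) resonate in this convolution and produce rapid oscillations of $P$ of size $h\omega(h)^2$.

\begin{proposition}\label{pr1}
There is $c_*>0$ with the following property. For every sufficiently small $h>0$ there is a function $B_h:\mathbb R\to[h-h^5,h+h^5]$ with Lipschitz constant at most $h^5$ such that
$$P(B_h(y))=y\qquad\text{whenever}\quad|y-T_0h|\le c_*h\omega(h)^2.$$
\end{proposition}

\begin{proof}
We write $\omega,K$ for $\omega(h),K(h)$. Expanding (\ref{P}) and substituting $v=G(s)$, we get
\begin{align}
P(h)-T_0h&=t_0\int_0^h\alpha+(a+1)\int_0^h\nu+\int_0^h\alpha(h-v)\nu(v)\,dv\label{P1}\\
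&=t_0\int_{G^{-1}(h)}^h\alpha-\frac1a\int_0^{G^{-1}(h)}\alpha(h-G(s))\alpha(s)\,ds.\label{P2}
\end{align}
For $a>1$ the first term of (\ref{P2}) is $O(1/K)$, because $\alpha=\rho'$. For $a=1$ it is $O(h\omega^3)$, because $h-G^{-1}(h)=O(h\omega^2)$. In both cases it is $o(h\omega^2)$.

Fix a small $\delta>0$ and restrict the second integral to $\delta h\le s\le(1/a-\delta)h$. The error is $O(\delta h\omega^2)$. On this segment both arguments of $\alpha$ are of order $h$, with constants depending on $\delta$. By (\ref{der}), replacing $G(s)$ by $G_0(s)$ costs $O(h\omega^3)$. Moreover,
$$\alpha(s)=\sum_n\omega_n\chi_n(s)\big(\cos(K_ns)+a\cos(K_nG_0(s))\big)+o(\omega(s)).$$
Up to $o(h\omega^2)$, we obtain a linear combination of boundedly many integrals
$$\omega_n\omega_{n'}\int\chi_n(h-G_0(s))\chi_{n'}(s)\cos(K_n\phi_1\pm K_{n'}\phi_2)\,ds,$$
where $\phi_1\in\{h-G_0(s),\,G_0(h-G_0(s))\}$ and $\phi_2\in\{s,G_0(s)\}$.

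If $n=n'$, $\phi_1=h-G_0(s)$, $\phi_2=G_0(s)$ and the sign is plus, the phase is the constant $K_nh$. With the minus sign its derivative is of order $K$. In all other cases the derivative of the phase is at least $cK\omega^2$ in absolute value. For $n\ne n'$ this follows from $1\le|\phi_1'/\phi_2'|\le2a^2$ and the choice of $Q$. For $n=n'$, the ratio $|\phi_1'/\phi_2'|$ is a value of $G_0'$ or a product of two such values, and (\ref{bias}) applies. The second derivative of the phase is $O(K\omega^2/h)$. So integration by parts bounds each term with a nonconstant phase by $C/K=o(h\omega^2)$.

Letting $h\to0$ and then $\delta\to0$, we arrive at
\begin{equation}\label{asym}
P(h)=T_0h-\sum_n2^{-n}\omega_n^2\,\mu(2^nh)\cos(K_nh)+o(h\omega^2),
\end{equation}
where $\mu(v)=\frac12\int\chi(v-as)\chi(s)ds$. The function $\mu$ is continuous, positive on $((a+1)/2,\,2(a+1))$, and zero elsewhere.

We also need a bound for $P''$. For $h'$ near $h$, write the convolution in (\ref{P1}) as
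$$\int_0^{h/2}\alpha(h'-v)\nu(v)\,dv+\int_0^{h'-h/2}\alpha(v)\nu(h'-v)\,dv.$$
Differentiation in $h'$ involves derivatives of $\alpha$ and $\nu$ only at points of order $h$. Hence (\ref{der}) gives $|P''(h)|\le Ch\omega^2K^2$.

Given $h$, choose $n$ with $(a+1)/2<2^nh\le a+1$. At the point $h$ only the terms $n$ and $n+1$ of (\ref{asym}) can be nonzero. Choose $h_1$ with $|h_1-h|\le\pi/K_n$ and $K_nh_1\equiv\pi/2\pmod{2\pi}$. Since $Q\equiv1\pmod4$, also $K_{n+1}h_1\equiv\pi/2\pmod{2\pi}$. Uniformly for $|v|\le1/Q$, formula (\ref{asym}) gives
$$\frac{P(h_1+v/K_n)-T_0h}{h\omega^2}=c'\sin v+c''\sin Qv+o(1),$$
where $c',c''\ge0$ depend on $h$ and $c'+c''\asymp1$. The remainder has a bounded second derivative in $v$. By interpolation, its first derivative is $o(1)$.

Therefore the left side has derivative at least $c$ on $[-1/Q,1/Q]$ and is $o(1)$ at $v=0$. On the corresponding segment, which lies within $Ch^8$ of $h$, we have $P'\ge ch\omega^2K\ge ch^{-6}$. The image of this segment under $P$ contains all $y$ with $|y-T_0h|\le c_*h\omega^2$. Let $B_h$ be the inverse of $P$ on the segment, extended by constants.\qed
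\end{proof}

\section{Solutions of equation (\ref{eq}) with infinitely many zeros on every delay interval}\label{sec:cycle}

We first find the instants at which the arches begin. The function $z$ below need not be continuous.

\begin{proposition}\label{pr2}
Let $a\ge1$, and let $G$ and $P$ be as in Section \ref{sec:nonl}. For every $\ell>0$ there is a function $z:\mathbb R\to\mathbb R$ with $z(-\infty)=0$ and $z(+\infty)=\ell$ such that, with $h(p)=z(p+1)-z(p)$,
\begin{gather}
z(p+T_0)-z(p)=P(h(p+1)),\label{rec}\\
0<h(p)<G(h(p+1)),\qquad z(p+3)<z(p+T_0)\label{ord}
\end{gather}
for all real $p$.
\end{proposition}

\begin{proof}
We choose first $\delta>0$ and then $A_0>0$ sufficiently small. Let $A(p)$ be the continuous even function that equals $A_0$ for $|p|\le p_0$ and satisfies $A'=-\delta A\omega(A)^2$ for $p>p_0$. It is positive and tends to zero, and
$$\int_{-\infty}^\infty A\,dp=2p_0A_0+\frac2\delta\int_0^{A_0}\frac{ds}{\omega(s)^2}.$$
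The last integral converges, so for small $A_0$ we can choose $p_0>0$ to make the total equal to $\ell$. Then $\sum_{i\in\mathbb Z}A(p+i)\le\ell+1$ and
\begin{equation}\label{slow}
A(p')=A(p)\big(1+O(\delta\omega(A(p))^2)\big)\quad\text{for }|p'-p|\le T_0,
\end{equation}
with a constant depending only on $a$. Put $\tau(p)=\int_{-\infty}^pA$ and $\bar h(p)=\tau(p+1)-\tau(p)$. We seek $z=\tau+e$ and write $y(p)=z(p-1+T_0)-z(p-1)$.

Call a function $\gamma$ admissible if $|\gamma|\le2A^3$. For admissible $\gamma$ put $B^{p}=B_{\bar h(p)+\gamma(p)}$. The Lipschitz constant of $B^p$ and its deviation from $\bar h(p)+\gamma(p)$ are at most $2A(p)^5$. Consider the equation
\begin{equation}\label{fix}
e(p)=\sum_{i\ge0}\big[\bar h(p+i)-B^{p+i}(y(p+i))\big].
\end{equation}
Its right side is a contraction in the space of bounded functions $e$, with constant at most $4A_0^4(\ell+1)\le1/10$. The solution satisfies
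\begin{equation}\label{step}
h(p)=B^p(y(p)),\qquad|e(p)-e(p+1)+\gamma(p)|\le2A(p)^5.
\end{equation}

We now choose $\gamma$ so that $e$ decays at $-\infty$ as well as at $+\infty$. Let $\gamma_0=0$, and let $e_n$ be the solution of (\ref{fix}) for $\gamma_n$. Put $\gamma_{n+1}(p)=e_n(p+1)$ on $[-n-1,-n)$ and $\gamma_{n+1}=\gamma_n$ elsewhere. With $A_n=A(n)$, we claim that $\gamma_n$ is admissible and
\begin{equation}\label{ind}
|e_n|\le A_n^3\quad\text{on }[-n,-n+1).
\end{equation}
For $n=0$ this follows from $|e_0|\le2A_0^4(\ell+1)$.

Suppose the claim holds for $n$. Then $\gamma_{n+1}$ is admissible by (\ref{slow}). Passing from $\gamma_n$ to $\gamma_{n+1}$ changes at most one term of each sum (\ref{fix}), by at most $A_n^3+4A_n^5\le2A_n^3$. It changes no term if $p\ge-n$. The contraction property gives
$$\sup|e_{n+1}-e_n|\le3A_n^3,\qquad\sup_{p\ge-n}|e_{n+1}-e_n|\le\tfrac3{10}A_n^3.$$
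By (\ref{step}), on $[-n-1,-n)$ we have $|e_{n+1}|\le\frac3{10}A_n^3+2A_n^5\le A_{n+1}^3$. This proves the claim.

Thus $e_n$ converges uniformly to some $e$, the values $\gamma_n(p)$ stabilize at some $\gamma(p)$, and (\ref{step}) holds in the limit. Summing the above bounds for $p<0$, and using (\ref{fix}) for $p\ge0$, we get
$$|e(p)|\le4(\ell+1)A(p)^2.$$
So $z$ has the required limits. By (\ref{small}), $|e|+|\gamma|\le\delta A\omega(A)^2$ when $A_0$ is small. With (\ref{slow}), for $p',p''$ within $T_0$ of $p$ we obtain
$$z(p')-z(p'')=(p'-p'')A(p)+O\big(\delta A(p)\omega(A(p))^2\big).$$
Also $\bar h(p)+\gamma(p)$ equals $A(p)$ up to the same error, and the constants depend only on $a$. For small $\delta$, Proposition \ref{pr1} gives $P(h(p))=P(B^p(y(p)))=y(p)$, which is (\ref{rec}). The inequalities (\ref{ord}) follow from the same estimate, (\ref{bias}), and $T_0\ge4$.\qed
\end{proof}

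\begin{theorem}\label{th2}
Let $a>0$, and let the modulus $\omega$ violate (\ref{osg}). There is $f\in\mathcal F(a,\omega)$, infinitely differentiable for $u\ne1$ and satisfying $|f(u)-F(u)|\le\omega(|u-1|)$, such that the following holds for every $\lambda>0$.
\begin{enumerate}
\item Equation (\ref{eq}) has a bounded solution on $\mathbb R$ whose sign changes accumulate at every integer.
\item If $T_0$ is rational with numerator $N$, then for every integer $n\ge0$ equation (\ref{eq}) has a solution of period $N/(1+nN)$ with infinitely many sign changes per period.
\end{enumerate}
\end{theorem}

\begin{proof}
Let first $a\ge1$, and put $f(u)=g_*(\ln u)$ with $g_*$ from (\ref{gstar}). For small $\varepsilon$ this function has the stated smoothness and bounds.

Fix $\ell>0$ and take $z$ from Proposition \ref{pr2}. For each integer $j$, the segments $[z(p),z(p+T_0)]$ with $p\in-j+T_0\mathbb Z$ tile $(0,\ell)$. On each of them let $W_j$ consist of an arch of height $h(p)$ that begins at $z(p)$, followed by zero. By (\ref{ord}), this arch ends between $z(p+1)$ and $z(p+2)$. On the same segment define
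$$X_j(t)=\int_{z(p)}^tg_*(W_{j-1}(s))\,ds.$$

Exactly one arch of $W_{j-1}$ meets the segment. It has height $h(p+1)$, begins at $z(p+1)$, and ends before $z(p+3)<z(p+T_0)$. Hence $X_j$ first rises with slope $1$ to the value $h(p)$ at $z(p+1)$. Next,
$$X_j(z(p+1)+s)=h(p)-G(s)\qquad\text{for }0\le s\le h(p+1),$$
so $X_j$ changes sign at $s=G^{-1}(h(p))<h(p+1)$. It decreases until the arch of $W_{j-1}$ ends, and then increases with slope $1$. By (\ref{P}) and (\ref{rec}),
$$X_j(z(p+T_0))=z(p+T_0)-z(p)-P(h(p+1))=0.$$

Thus $X_j$ is continuous on $(0,\ell)$ and $\max\{X_j,0\}=W_j$. Since $g_*=1$ on $(-\infty,0]$, we conclude that $\dot X_j=g_*(X_{j-1})$ almost everywhere. The functions $X_j$ are uniformly Lipschitz, and their sign changes accumulate at $0$ and $\ell$. So they extend continuously by $X_j(0)=X_j(\ell)=0$. The formula $X(j\ell+t)=X_j(t)$, $t\in[0,\ell]$, defines a bounded solution of
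\begin{equation}\label{ell}
\dot X(t)=g_*(X(t-\ell))
\end{equation}
on $\mathbb R$, with sign changes accumulating at all multiples of $\ell$.

For $\ell=\lambda$ the function $x(t)=X(\lambda t)/\lambda$ solves (\ref{eq}), which proves the first assertion. If $N$ is the numerator of $T_0$, then $N\in T_0\mathbb Z$. Hence $X_{j+N}=X_j$, and $X$ has period $N\ell$. Take $\ell=\lambda/(1+nN)$. Then $X(t-\lambda)=X(t-\ell)$, so $x(t)=X(\lambda t)/\lambda$ again solves (\ref{eq}). It has period $N/(1+nN)$.

Finally, let $a<1$. Construct $g_*$ and $X$ for the parameter $1/a$, which gives the same $T_0$. Put $\hat g(y)=-ag_*(-y/a)$ for $y\ne0$ and $\hat g(0)=1$. The zeros of $X$ are countable, so $-aX$ solves (\ref{ell}) with $\hat g$ in place of $g_*$. For small $\varepsilon$, the function $f(u)=\hat g(\ln u)$ has all the required properties.\qed
\end{proof}

If $T_0$ is an integer and $n=1$, the period in Theorem \ref{th2} is $T_0/(T_0+1)$, the same as that of the short cycle in \cite{PP}. For $a=1$, for example, both periods equal $4/5$. The relay cycle has two zeros per period, while the new one has infinitely many.

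\section{Conclusion}

For all $a,\lambda>0$, condition (\ref{osg}) is necessary and sufficient for accumulation of zeros to disappear in finite time throughout the class $\mathcal F(a,\omega)$. Among nonlinearities satisfying the first condition in (\ref{class}), it disappears whenever $f-F=O(|u-1|^{1/2})$. This includes every such $f$ that is continuously differentiable up to the threshold from each side, with one-sided limits $1$ and $-a$. It also disappears for $\omega(s)\sim\sqrt{s\ln(1/s)}$. For $\omega(s)\sim\sqrt s\,\ln(1/s)$, and for $\omega(s)=s^\mu$ with $0<\mu<1/2$, it can persist forever. In these classes no classification by a finite number of zeros describes all solutions.

We have not studied the stability of the cycles in Theorem \ref{th2}. We also leave open whether solutions under the assumptions of Theorem \ref{th1} must approach periodic ones, as they do for the pure relay.

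\end{document}
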